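# WHEN DO THE SPANNED HYPERPLANES DETERMINE A DICTIONARY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary learning by subspace identification first finds the hyperplanes spanned by the atoms, then deduces the atoms from them. We ask what the second step can achieve, given all the hyperplanes exactly, for a dictionary of $\mathbb R^d$ that is not in general position. For $d\ge5$, we prove uniqueness among dictionaries of at most the same size whenever any $d-1$ atoms are independent. The classical condition requires this of any $d$ atoms. For $d=3$ uniqueness fails, but two dictionaries with the same hyperplanes always share a basis and a fixed proportion of their atoms. For $d=4$, we exhibit two tight frames with the same hyperplanes and no common atom.

***Index Terms***— Sparse representation, dictionary learning, identifiability, incidence geometry

## 1. INTRODUCTION

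Signals that are sparse in a dictionary lie on the hyperplanes spanned by its atoms. Jaillet, Gribonval, Plumbley and Zayyani [1] built a two-step learning strategy on this fact. The first step locates the normals of these hyperplanes, called ideal normal vectors, as local minima of an $\ell^1$ criterion. The second step, which they only outline, reconstructs the atoms from the hyperplanes. In this paper, we grant a perfect first step and study whether its output determines the atoms.

After fixing notation in Section 1.1, we state our questions in Section 1.2. We prove a uniqueness theorem in Section 2, bound the ambiguity in dimension three in Section 3, and show in Section 4 that the ambiguity can be total in dimension four.

### 1.1. Problem setting

To remove the scaling and permutation ambiguities, we regard a dictionary $\Phi$ as a finite set of distinct directions, its atoms, spanning $\mathbb R^d$. We write $\langle T\rangle$ for the span of $T$, and $\mathcal H(\Phi)$ for the set of hyperplanes spanned by atoms. Such a hyperplane is *ordinary* if it contains exactly $d-1$ atoms. A dictionary has *spark* at least $s$ if every set of fewer than $s$ atoms is independent, and *full spark* if this holds with $s=d+1$.

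We call $\Phi$ and $\Psi$ *twins* if $\mathcal H(\Phi)=\mathcal H(\Psi)$, that is, if they have the same ideal normal vectors. A hyperplane is not a finite union of proper subspaces. Hence $\mathcal H(\Phi)\subset\mathcal H(\Psi)$ holds exactly when every signal that is $(d-1)$-sparse in $\Phi$ is also $(d-1)$-sparse in $\Psi$.

### 1.2. Known results and questions

Georgiev, Theis and Cichocki [2] proved identifiability from $(d-1)$-sparse data for dictionaries of full spark. The uniqueness theorems of [3], [4] require the spark to exceed twice the sparsity, which excludes this regime for overcomplete dictionaries when $d\ge3$. The results of [5] concern independent atoms. We know of no result on overcomplete twins without full spark, and we study the following questions:

(a) Is full spark needed for uniqueness?

(b) How different can twins be in dimension three?

(c) Must twins have a common atom in higher dimension?

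## 2. UNIQUENESS BELOW FULL SPARK

In this section we address question (a) by projecting the dictionaries onto a projective plane.

### 2.1. Planar tools

Let $S$ be a non-collinear set of $n$ points in the real projective plane, and let $r(x)$ count the lines spanned by $S$ that pass through $x$. For weights $a_x$, we write $a(F)$ for the total weight of the points in $F$.

We use Langer's orbifold Miyaoka–Yau inequality [6, Theorems 0.1 and 8.7], applied to the line arrangement dual to $S$ (see also [7], [8]). Take rational weights $0<a_x\le1$ with $a(S)\ge3$ and $a(\ell)\le2$ for every spanned line $\ell$. The inequality states that
$$\tfrac13\,(a(S)-3)^2\le 3-\sum_x a_x(2-r(x))+\sum_\ell(e_\ell-1),$$
where the local Euler numbers satisfy $e_\ell\le(1-a(\ell)/2)^2$.

When $a(S)=3$, this gives $\sum_\ell a(\ell)^2\ge12$. Expanding the squares, we obtain
$$\sum_x a_x^2\,(r(x)-1)\ge3. \tag{1}$$
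Zero weights are allowed in (1), since adding points cannot decrease $r$. If no line contains more than $2n/3$ points, uniform weights give
$$\sum_{x\in S} r(x)=\sum_\ell|S\cap\ell|\ge n^2/3+n. \tag{2}$$

**Lemma 1.** *Let $h_x=1/(r(x)-1)$ for $x\in S$. If $h(S\setminus\ell)>1$ for every spanned line $\ell$, then $h(S)\le3$.*

*Proof.* Suppose that $h(S)>3$. Choose a rational $\theta<1$ such that $\theta h(S)>3$ and $\theta h(S\setminus\ell)>1$ for all $\ell$. Let $a$ be a rational maximizer of $a(S)$ subject to $0\le a\le\theta h$, $a(\ell)\le2$ and $a(S)\le3$. Note that $a_x<1$.

Assume that $a(S)<3$. Two lines of weight 2 would give $a(S)>3$, so there is at most one such line. By maximality, $a=\theta h$ outside this line, or everywhere if there is none. In both cases $a(S)>3$, which is impossible.

Thus $a(S)=3$. But then $\sum_x a_x^2/h_x\le3\theta<3$, contradicting (1). ∎

The next lemma bounds the cost of covering every spanned line several times.

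**Lemma 2.** *Suppose that every line misses at least two points of $S$. Let $\mu$ be a nonnegative integer weight on the plane, of finite total $W$. If every line spanned by $S$ has weight at least $D\ge4$, carried by at least two distinct points, then $W\ge n+D-1$.*

*Proof.* Suppose that $W\le n+D-2$. Summing over the spanned lines through $x\in S$ gives $W\ge\mu_x+r(x)(D-\mu_x)$. Hence
$$(r(x)-1)(D-\mu_x)\le W-D\le n-2. \tag{3}$$

Assume first that some line $\ell$ misses only $s$ points of $S$, with $2\le s<n/2$. Each $z\in S\setminus\ell$ has $r(z)\ge n-s>n/2$, so (3) forces $\mu_z\ge D-1$. Fix one such $z$. At least $n-2s+1$ of the lines joining it to $S\cap\ell$ contain no other point of $S\setminus\ell$, and each of them carries weight outside $z$. Therefore
$$W\ge s(D-1)+n-2s+1\ge n+2D-5\ge n+D-1,$$
a contradiction.

Otherwise every line misses at least $n/2$ points. By (3), $h_x\ge(D-\mu_x)/(n-2)$. The weight outside a spanned line $\ell$ is at most $W-D\le n-2$, so
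$$h(S\setminus\ell)\ge\frac{Dn/2-(n-2)}{n-2}>1,\qquad h(S)\ge\frac{Dn-W}{n-2}\ge\frac{3n-2}{n-2}>3.$$
This contradicts Lemma 1. ∎

We also need a known sharpening of the Sylvester–Gallai theorem (see [9]). We include its short proof.

**Lemma 3.** *Let $e$ be any point. If $S\setminus\{e\}$ is not collinear, some line avoiding $e$ contains exactly two points of $S$.*

*Proof.* Dualize, sending $e$ to the line at infinity. We obtain affine lines that are neither all parallel nor all concurrent. Suppose that every finite crossing lies on at least three of them.

Choose a crossing $v$ and a line $\ell$ of the arrangement at minimal positive distance, and let $\ell'$ be the parallel to $\ell$ through $v$. There is no crossing strictly between $\ell$ and $\ell'$. The lines transverse to this strip therefore cut it in segments ordered from left to right. Each endpoint on $\ell$ belongs to at least two segments.

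If $\ell'$ is not in the arrangement, three segments end at $v$. The middle one cannot share its other endpoint without creating a crossing inside the strip. If $\ell'$ is in the arrangement, the endpoints on $\ell'$ are shared too, so the first segment shares both endpoints with the second. Both cases are impossible. ∎

### 2.2. The uniqueness theorem

Given $\Phi$ and $\Psi$, we call a nonempty set $T\subset\Phi$ *free* if $\langle T\rangle$ contains no atom of $\Psi$.

**Lemma 4.** *Let $\mathcal H(\Phi)\subset\mathcal H(\Psi)$ and $|\Psi|\le|\Phi|$. Let $T$ be a maximal free set, and suppose that $\Phi$ has spark at least $|T|+3$. Then some direction $e\notin\langle T\rangle$ lies in every ordinary hyperplane of $\Phi$ containing $T$.*

*Proof.* For each $x\in\Phi\setminus T$, choose an atom $\psi_x\in\Psi$ in $\langle T\cup\{x\}\rangle$. Modulo $\langle T\rangle$, it has the same direction as $x$. By the spark condition, the $\psi_x$ are distinct. The set $E$ of the remaining atoms of $\Psi$ thus has at most $|T|$ elements.

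An ordinary hyperplane containing $T$ contains exactly $d-1-|T|$ of the $\psi_x$. It is spanned by atoms of $\Psi$, so $|E|=|T|$ and it contains all of $E$. Any $e\in E$ then works. If no such hyperplane exists, there is nothing to prove. ∎

**Theorem 1.** *Let $d\ge5$. Let $\Phi$ have $K$ atoms and spark at least $d$, and let $\Psi$ be any dictionary with at most $K$ atoms.*

*(i) If every hyperplane misses at least two atoms of $\Phi$, then $\mathcal H(\Phi)\subset\mathcal H(\Psi)$ implies $\Psi=\Phi$.*

*(ii) In all cases, $\mathcal H(\Phi)=\mathcal H(\Psi)$ implies $\Psi=\Phi$.*

*Proof.* (i) Projecting along the span of any $d-3$ atoms sends the other atoms of $\Phi$ to a set $S$ of $n=K-d+3$ distinct points of a projective plane. Every line misses at least two of them, and every spanned line lifts to an element of $\mathcal H(\Phi)$.

Suppose that $\Psi\ne\Phi$. Then some atom of $\Phi$ is not in $\Psi$, so free sets exist. There are two cases.

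*Some free set has $d-3$ elements.* Project along its span, and weight each point of the plane by the number of atoms of $\Psi$ sent to it. The lift of a line spanned by $S$ is spanned by atoms of $\Psi$. That line therefore has weight at least $D=d-1\ge4$, on at least two points. Lemma 2 gives $|\Psi|\ge n+D-1=K+1$, a contradiction.

*Every free set has fewer than $d-3$ elements.* Take a maximal one $T$, and the direction $e$ of Lemma 4. Complete $T$ to a basis of atoms. Delete three of the added atoms, including one on which $e$ has a nonzero coefficient. This leaves $T'\supset T$ with $|T'|=d-3$ and $e\notin\langle T'\rangle$. After projection along $\langle T'\rangle$, Lemma 3 gives a line with exactly two points of $S$ that avoids the image of $e$. Its lift is an ordinary hyperplane containing $T$ but not $e$, a contradiction.

(ii) It remains to treat the case where a hyperplane $H$ contains all atoms of $\Phi$ except one, say $z$. Then $H\in\mathcal H(\Phi)$, and every other element of $\mathcal H(\Phi)$ contains $z$.

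Choose a basis of $H$ in $\Psi$, and let $\psi\in\Psi\setminus H$. The hyperplanes spanned by $\psi$ and $d-2$ elements of this basis all contain $z$, and their intersection is $\psi$. Thus $\Psi\setminus H=\{z\}$. It follows that $\Phi\cap H$ and $\Psi\cap H$ are twins in $H$, and the first has full spark there.

If they differ, take a maximal free set $T$ for this pair. It has at most $d-3$ elements, because any $d-2$ atoms span a hyperplane of $H$ that is also spanned by atoms of $\Psi$. All spanned hyperplanes of $\Phi\cap H$ are ordinary, and those containing $T$ intersect in $\langle T\rangle$. This contradicts Lemma 4 applied in $H$. ∎

So the answer to question (a) is negative for $d\ge5$. Under the hypothesis of Theorem 1, a hyperplane may contain arbitrarily many atoms, and no spark condition is placed on the competitor $\Psi$.

Some condition on $\Phi$ remains necessary.

**Observation 1.** *For every $d\ge3$, there are distinct twins with $d+2$ atoms each and spark $\lfloor(d+3)/2\rfloor$.*

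*Proof.* Take vectors $\phi_1,\dots,\phi_{d+1}$ spanning $\mathbb R^d$, with sum zero. For $|J|=\lfloor(d+1)/2\rfloor$, add the atom
$$\psi_J=\sum_{i\in J}\phi_i=-\sum_{i\notin J}\phi_i.$$
The resulting spark is $|J|+1$.

Suppose that $\psi_J$ and $d-2$ of the $\phi_i$ are independent. Both $J$ and its complement then contain one of the three unused indices, and one of them contains exactly one. The corresponding $\phi_i$ lies in the span, so $\psi_J$ creates no new hyperplane. Two different, non-complementary choices of $J$ give the twins. ∎

In particular, the spark condition of Theorem 1 is optimal for $d=5$, and the theorem is false for $d=3$.

## 3. TWINS IN DIMENSION THREE

We now investigate question (b). Atoms are points of the projective plane, and twins span the same lines.

Twins can differ in linearly many atoms. Consider Böröczky's configuration (see [10]): a regular $m$-gon, with $m\ge4$ even, together with the $m$ points at infinity of its chords. For each of the $m/2$ side directions, every line in that direction through a vertex contains a second vertex. These $m/2$ points at infinity can therefore be deleted independently. This gives $2^{m/2}$ twins, with between $3m/2$ and $2m$ atoms.

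**Theorem 2.** *There is an absolute constant $c>0$ such that, for all twins $\Phi,\Psi$ in $\mathbb R^3$, the set $\Phi\cap\Psi$ contains a basis and*
$$|\Phi\cap\Psi|\ge c\,|\Phi\cup\Psi|.$$

*Proof.* Let $A=\Phi\cap\Psi$, $B=\Phi\setminus\Psi$, $B'=\Psi\setminus\Phi$ and $U=\Phi\cup\Psi$, of sizes $\alpha,\beta,\beta'$ and $n$. Let $\mathcal L$ be the common set of lines, and let $r(x)$ count those through $x$.

*Step 1: $A$ contains a basis.* Suppose that $A$ lies on a line $\ell_0$. Color $B\setminus\ell_0$ red and $B'\setminus\ell_0$ blue. A line through two red points contains two points of $\Psi$, hence a blue point, and symmetrically.

The Motzkin–Rabin theorem [10] states that a finite, non-collinear, two-colored set spans a monochromatic line. So the colored points all lie on a line $\ell_1$. Since $\Phi$ is not collinear, it has a red point $y$ and a point $x\in\ell_0\setminus\ell_1$. The line $xy$ belongs to $\mathcal L$ but contains at most one point of $\Psi$, a contradiction.

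For the second claim, we suppose that $\alpha/n\to0$ along a sequence of twins. Then $n\to\infty$ by Step 1. The next step applies equally with $\Phi$ and $\Psi$ exchanged.

*Step 2: eventually, neither $B$ nor $B'$ is collinear.* Suppose that $B\subset\ell$, where we may take $\ell\in\mathcal L$. Every other line of $\mathcal L$ meets $A\setminus\ell$. Hence $r(y)\le\alpha+1$ for all $y\notin A\setminus\ell$. We claim that $|\Psi|\le6\alpha$.

If (2) applies to $\Psi$, it gives $|\Psi|^2/3+|\Psi|\le(\alpha+1)|\Psi|+\alpha|\Psi|$, and the claim follows. Otherwise some line $\ell'$ contains more than $2|\Psi|/3$ points of $\Psi$, and there are two possibilities.

- Some $y\in\Psi\setminus\ell'$ is not in $A\setminus\ell$. Then $2|\Psi|/3<r(y)\le\alpha+1$, which proves the claim.
- We have $\Psi\setminus\ell'\subset A\setminus\ell$. As $\ell$ contains two points of $\Psi$, this gives $\ell'=\ell$ and $B'\subset\ell$. Fix $x\in A\setminus\ell$. Each line from $x$ to a point of $B'$ contains another point of $A$. So $\beta'\le\alpha$, which proves the claim.

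For $x\in A\setminus\ell$ we also have $\beta\le r(x)\le|\Psi|$. Therefore $n\le12\alpha$, which eventually fails.

*Step 3: inequality (2) eventually applies to $\Phi$, $\Psi$ and $U$.* Given a line $\ell$, choose $x\in B\setminus\ell$. Every line of $\mathcal L$ through $x$ contains two points of $\Psi$, so $|\Phi\cap\ell|\le r(x)\le|\Psi|/2$. With the symmetric bound, we have
$$|\Phi\cap\ell|\le|\Psi|/2,\qquad|\Psi\cap\ell|\le|\Phi|/2. \tag{4}$$
Assume that $|\Phi|\ge|\Psi|$. Then (2) applies to $\Phi$. It also applies to $U$, since $|U\cap\ell|\le(n+\alpha)/2$.

Suppose that some line $\ell$ misses only $s<|\Psi|/3$ points of $\Psi$. By (4), $|\Psi|<3|\Phi|/4$, so $s<|\Phi|/4$. Every other line of $\mathcal L$ meets $\Psi\setminus\ell$, so $r(x)\le s+1$ on $B$. Inequality (2) for $\Phi$ then gives $|\Phi|/3\le s+\alpha$. Hence $\alpha>|\Phi|/12\ge n/24$, which eventually fails.

*Step 4: the three inequalities are nearly tight.* For a line $\ell$, write $b=|B\cap\ell|$ and $b'=|B'\cap\ell|$. The lines spanned by $U$ are of three kinds:

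- lines meeting $A$, which have at most $2\alpha n=o(n^2)$ incidences with $U$ in total;
- the lines of $\mathcal L$ missing $A$, on which $b,b'\ge2$, and which form a set $\mathcal L_0$;
- the remaining lines, say $\tau$ of them, on which $b=b'=1$.

Set
$$I=\sum_{\mathcal L_0}(b+b'),\qquad \Delta=\sum_{\mathcal L_0}(bb'-b-b').$$
On $\mathcal L_0$ we have $bb'-b-b'\ge b+b'-4\ge0$. Counting the pairs in $B\times B'$ gives $\tau+I+\Delta\le\beta\beta'$. Inequality (2) for $U$ gives $I+2\tau\ge(\beta+\beta')^2/3-o(n^2)$. Eliminating $\tau$, we obtain
$$I+2\Delta\le2\beta\beta'-(\beta+\beta')^2/3+o(n^2). \tag{5}$$

Inequality (2) for $\Phi$ and $\Psi$ gives $I\ge(\beta^2+\beta'^2)/3-o(n^2)$. With (5), this yields $\frac23(\beta-\beta')^2+2\Delta\le o(n^2)$. Consequently
$$\beta,\beta'=n/2+o(n),\qquad \Delta=o(n^2),\qquad I\le n^2/6+o(n^2).$$

*Step 5: too few pairs are covered.* Summing over the lines spanned by $U$, we have
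$$\sum_\ell\big[b(b-1)+b'(b'-1)\big]=n^2/2+o(n^2). \tag{6}$$
By the Szemerédi–Trotter theorem [11], the number of lines with at least $j\ge2$ points of $U$ is $O(n^2/j^3+n/j)$. Fix a large $M$, and split (6) according to $k=|U\cap\ell|$.

- Let $k\le M$. On $\mathcal L_0$, the summand is at most $b+b'+M(b+b'-4)$. The lines meeting $A$ contribute $o(n^2)$, and the others contribute nothing. The total is at most $I+M\Delta+o(n^2)\le n^2/6+o(n^2)$.
- Let $M<k\le n/M$. Summing over dyadic ranges of $k$ bounds the contribution by $O(n^2/M)$, with an absolute constant.
- Let $k>n/M$. There are boundedly many such lines, so their sizes sum to at most $n+O(1)$. By (4), $b,b'\le n/4+o(n)$. They contribute at most $n^2/4+o(n^2)$.

Thus $\frac12\le\frac16+\frac14+O(1/M)$, which is false for large $M$. ∎

This answers question (b) up to the value of $c$, which we have not computed. The polygon example shows that the proportion cannot exceed $3/4$, even for arbitrarily large dictionaries. The existence of a common basis is a direct consequence of the Motzkin–Rabin theorem, and the new part of Theorem 2 is the linear bound. The quantitative Motzkin–Rabin theorem of [12] bounds the dimension of a configuration, and does not give such a bound.

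## 4. DISJOINT TWINS

We finally turn to question (c). In $\mathbb R^4$, consider the two dictionaries of twelve atoms
$$\Phi=\Big\{\tfrac1{\sqrt2}(e_i\pm e_j):i<j\Big\},\qquad \Psi=\{e_1,\dots,e_4\}\cup\Big\{\tfrac12(1,\pm1,\pm1,\pm1)\Big\}.$$
These configurations are classical: they are the vertex directions of the 24-cell and of its dual [13]. Each is a union of three orthonormal bases, hence a tight frame, and has coherence $1/2$ and spark 3. Every atom of $\Phi$ is at least $45^\circ$ away from every atom of $\Psi$.

**Theorem 3.** *The dictionaries $\Phi$ and $\Psi$ are twins. More generally, if $d=4k+j$ with $k\ge1$ and $0\le j\le3$, there are twins in $\mathbb R^d$ with $12k+j$ atoms each and exactly $j$ atoms in common.*

*Proof.* A nonzero $w$ is normal to an element of $\mathcal H(\Phi)$ exactly when the equations $w_i=\pm w_{i'}$ that it satisfies have a one-dimensional solution space. This dimension is the number of distinct nonzero values of $|w_i|$, plus one if exactly one coordinate vanishes. So $w$ must have one, two or four nonzero coordinates, all of equal modulus. The set of ideal normal directions of $\Phi$ is therefore $\Phi\cup\Psi$.

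The orthogonal involution
$$x\mapsto\tfrac1{\sqrt2}(x_1+x_2,\;x_1-x_2,\;x_3+x_4,\;x_3-x_4)$$
exchanges $\Phi$ and $\Psi$. Hence the set of ideal normal directions of $\Psi$ is also $\Phi\cup\Psi$.

A hyperplane spanned by a direct sum of dictionaries is the sum of a spanned hyperplane of one block and of all the other blocks. We take $k$ copies of $\Phi$, or $k$ copies of $\Psi$, together with $j$ one-dimensional blocks. ∎

For $d\le2$ twins are equal. Theorems 2 and 3 therefore show that *all twins in $\mathbb R^d$ share a basis if and only if $d\le3$*.

The example is a favorable one for the first step of [1], whose criterion on the unit sphere is $C(w)=\sum_{i=1}^N|\langle y_i,w\rangle|$.

**Observation 2.** *Draw $N$ independent training vectors $y_i$ from either of the two dictionaries of $\mathbb R^4$, with i.i.d. Bernoulli–Gaussian coefficients of fixed parameter $0<p<1$. With probability tending to one as $N\to\infty$, all 48 ideal unit normal vectors are local minima of $C$.*

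*Proof.* Fix an ideal normal $w$, and let $u=\sum_iy_i\operatorname{sign}\langle y_i,w\rangle$. By [1, Theorem 1], it suffices that
$$\langle u,w'\rangle<\sum_{i:\,y_i\perp w}|\langle y_i,w'\rangle|\quad\text{for all unit }w'\perp w.$$
The reflection along any atom permutes the atoms up to sign, so it preserves the law of the data. The reflections along atoms orthogonal to $w$ therefore fix $\mathbb Eu$. These atoms span $w^\perp$, so $\mathbb Eu$ is parallel to $w$.

By the law of large numbers, the left side is $o(N)$, uniformly in $w'$. The samples using a single atom orthogonal to $w$ make the right side at least a positive constant times $N$, also uniformly in $w'$. ∎

Thus the criterion can exhibit every ideal normal vector while the list of these vectors determines no atom. In that case, a reconstruction must use more information, such as the position of the data inside each hyperplane.

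## 5. CONCLUSION

We studied what the complete, exact list of spanned hyperplanes says about a real dictionary. For $d\ge5$, it determines every dictionary of spark at least $d$ among dictionaries of at most the same size. In dimension three, any two solutions share a fixed proportion of their atoms. In every dimension divisible by four, two solutions can be disjoint.

We do not know whether Theorem 1 holds for $d=4$, nor the exact spark threshold for $d\ge6$, which exceeds $(d+3)/2$ and is at most $d$. The best constant in Theorem 2 also remains open, as does the existence of disjoint twins in dimensions five, six and seven.
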